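# Wide and Deep Minima by Landscape Smoothing: A Sharp Trade-off and a Ghost-Free Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Landscape-Smoothed SAM (LSAM) and Entropy-SGD steer a center toward a mode of a kernel-smoothed Boltzmann density, hoping to reach a wide and deep minimum. The mode can instead be a *ghost*, a point whose loss exceeds its smoothed loss. On $L$-smooth losses, we prove that every stationary kernel of finite total variance $V$ obeys $P\le 2D+\log(1+LV)+9$. Here $P$ is the largest penalty that smoothing alone can place on a minimum, and $D$ is the worst excess loss of a global mode. Both coefficients are optimal. For a fixed Gaussian bandwidth $\sigma$, $D\sim L\sigma^2d/4$ as the dimension $d$ grows.

Among spherically symmetric kernels, only the multivariate Laplace kernel has no ghost at any local mode. With this kernel, a Lipschitz loss and a low temperature, every local mode in a bounded region nearly minimizes the SAM objective globally. At equilibrium with $n\ge2$ workers, a 1-Lipschitz loss and vanishing temperature, the center's expected loss exceeds a worker's by at most $\sigma/\sqrt{n-1}$, in every dimension. With Gaussian coupling the gap can be $\sigma\sqrt d/5$ for every $n$. The results concern landscapes and equilibria, not mixing times.

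## 1 Introduction

Training a neural network means minimizing a nonconvex loss $f:\mathbb R^d\to\mathbb R$, preferably at a minimum that is both deep and wide. Sharpness-Aware Minimization (SAM) (Foret et al., 2021) seeks width by replacing $f$ with
$$f_\rho(x)=\max_{\|\epsilon\|\le\rho}f(x+\epsilon).$$
Local-entropy methods (Baldassi et al., 2016; Chaudhari et al., 2017) convolve the Boltzmann density of $f$ with a kernel. Teng and Zhang (2025) compose the two operations. Their method, LSAM, targets
$$\pi_{\rm LSAM}(y)\propto\int e^{-f_{\rm SAM}(x)-k(x,y)}\,dx ,$$
where $f_{\rm SAM}$ is a first-order approximation of $f_\rho$. Parallel workers sample $x$ around a center $y$, and a server moves $y$ toward a mode.

The premise of LSAM is that these modes are wide and deep. Teng and Zhang support it with an illustration and with experiments, while their convergence theorems concern stationary points of $f$. Their formulation allows general kernels, and their implementation uses a Gaussian one.

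The difficulty is that the loss is evaluated at the workers, not at the center. Workers can occupy good minima on all sides of a bad point. Teng et al. (2019) call this the curse of symmetry in elastic averaging (Zhang et al., 2015).

> **For which kernels, if any, is the center of landscape-smoothed training both wide and deep, whatever the loss?**

Our contributions are as follows.

1. **A sharp trade-off.** No stationary kernel of finite variance can penalize sharp minima by more than a logarithmic amount without creating ghosts (Theorem 1).
2. **The cost of the Gaussian kernel.** We find its worst ghost asymptotically. The exact SAM step suppresses it at the threshold $\rho=\sigma\sqrt d$ (Theorem 2).
3. **A kernel for which the premise holds.** A Gaussian with exponentially distributed variance is the only spherically symmetric kernel without local ghosts (Theorem 3). For Lipschitz losses at low temperature, its local modes in a bounded region nearly minimize $f_\rho$ (Theorem 4). Under a rank condition, its global modes approach nearly flattest global minimizers even without SAM (Theorem 5).
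4. **A dimension-free guarantee for sampling parallelism.** At equilibrium on Lipschitz losses, two workers with this coupling remove a factor $\sqrt d$ that no number of Gaussian-coupled workers removes (Theorem 6).

## 2 Related Work

Gaussian local entropy has been studied through replicas (Baldassi et al., 2016) and Hamilton–Jacobi equations (Chaudhari et al., 2018). Gaussian convolution is known to create modes in dimension two and above (Carreira-Perpiñán and Williams, 2003). We take the word *ghost* from Edelsbrunner et al. (2013), who study how many such modes arise and how long they persist. Jang et al. (2026) localize the stationary points of transformed and smoothed objectives near a single global optimizer, which does not address symmetric families of minimizers. Scale-space theory singles out the Gaussian by requiring that extrema not be enhanced under an infinitesimal increase of scale (Lindeberg, 2011). We compare the smoothed landscape with the original one, and this selects a different kernel. Harmonic kernels have been used in generative modeling (Unterthiner et al., 2018; Xu et al., 2022), and the multivariate Laplace law is treated by Kotz et al. (2001).

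**Remark 1.** Theorem 3 adapts the classical link between maximum principles and Markov resolvents (Hunt, 1957; Courrège, 1965; Berg and Forst, 1975), and we claim no novelty for that technique. The proof of Theorem 6 uses a weighted energy estimate in the style of Agmon (1982). We know of no earlier form of the trade-off in Theorem 1 or the separation in Theorem 6. We do not bound sampling time or test error. Sampling the workers' law can be as hard as global minimization.

## 3 Theoretical Analysis

### 3.1 Formulation

A *potential* is a continuous function $g:\mathbb R^d\to\mathbb R$ that is bounded below. It includes the inverse temperature $\beta$, so examples are $\beta f$, $\beta f_\rho$ and $\beta f_{\rm SAM}$. A *kernel* is the law $K$ of a random vector $Z\in\mathbb R^d$. Define
$$u(y)=\mathbb E\,e^{-g(y+Z)},\qquad F(y)=-\log u(y).$$
For a stationary $k(x,y)=\phi(x-y)$, take $Z$ with density proportional to $e^{-\phi}$. Then $g=f_{\rm SAM}$ gives $F=-\log\pi_{\rm LSAM}$ up to a constant.

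Let $K_y$ be the law of $y+Z$. Workers sample from $q(dx\,|\,y)=e^{-g(x)}K_y(dx)/u(y)$. The Gibbs variational principle states that
$$F(y)=\min_{p}\big\{\mathbb E_p\,g+{\rm KL}(p\,\|\,K_y)\big\},\tag{1}$$
with the minimum attained at $q(\cdot\,|\,y)$. In particular $F(y)\ge\mathbb E_q\,g$.

A local or global minimizer $y$ of $F$ is a **ghost** if $g(y)>F(y)$. Such a center is worse than its average worker by at least $g(y)-F(y)$.

Let $\mathcal F_L$ be the set of potentials with $L$-Lipschitz gradient. The *price of sharpness* and the *ghost defect* of a kernel are
$$P_K(L)=\sup_{g\in\mathcal F_L}\big(\inf F-\inf g\big),\qquad D_K(L)=\sup_{g\in\mathcal F_L}\ \sup_{y\in\arg\min F}\big(g(y)-F(y)\big).$$
The price is the most that smoothing can raise the deepest minimum, so it limits how much depth can be exchanged for width. Constant potentials show that $D_K(L)\ge0$.

Throughout, $\xi\sim N(0,I_d)$ and $\tau\sim{\rm Exp}(1)$ are independent. The **Gaussian kernel** is $Z=\sigma\xi$, and the **Laplace kernel** is $Z=\sigma\sqrt\tau\,\xi$. Both have covariance $\sigma^2I$. All proofs are in Appendix B.

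### 3.2 The Trade-off Between Width and Depth

**Theorem 1 (Trade-off).** For every $d\ge1$, every $L>0$ and every kernel with $V=\mathbb E\|Z-\mathbb EZ\|^2<\infty$,
$$P_K(L)\le 2D_K(L)+\log(1+LV)+9 .$$
Neither the factor $2$ nor the coefficient $1$ of the logarithm can be lowered, even if the other constants are increased.

**Remark 2.** The attraction of Gaussian local entropy is that it charges a quadratic minimum with Hessian $H$ the amount $\frac12\log\det(I+\sigma^2H)$, which can be of order $d$. By Theorem 1, any kernel with a price of order $d$, and with $LV$ polynomial in $d$, has ghosts of order $d$.

**Theorem 2 (Gaussian kernel).** Let $Z=\sigma\xi$.

(a) If $g\in\mathcal F_L$, every local minimizer $y$ of $F$ satisfies $g(y)\le F(y)+L\sigma^2d/4$.

(b) If $f$ is any potential, $g=f_\rho$ and $\rho>\sigma\sqrt d$, every local minimizer satisfies
$$f(y)\le F(y)-\log(1-\sigma^2d/\rho^2).$$

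(c) Fix $L,\sigma>0$ and $\vartheta\in[0,1)$, and let $\rho=\vartheta\sigma\sqrt d$. As $d\to\infty$, there are $f\in\mathcal F_L$ with $e^{-f}$ integrable such that, for $g=f_\rho$, every global minimizer satisfies
$$f(y)\ge F(y)+(1-\vartheta)^2L\sigma^2d/4-o(d).$$

Taking $\vartheta=0$ gives $D_K(L)\sim L\sigma^2d/4$. In the worst case, exact SAM protects a Gaussian center only when the SAM ball already contains the typical kernel displacement.

### 3.3 Ghost-Free Smoothing

**Theorem 3 (Ghost-free kernels).** Fix $L>0$ and any kernel $K$.

(a) $D_K(L)=0$ if and only if $Z$ has the law of $X_\tau$, for a Lévy process $X$ started at $0$ and independent of $\tau$.

(b) No $g\in\mathcal F_L$ has a ghost at a *local* minimizer of $F$ if and only if $Z$ has the law of $\tau\mu+\sqrt\tau A^{1/2}\xi$, for some $\mu\in\mathbb R^d$ and $A\succeq0$.

In both cases the absence of ghosts extends to all potentials. The only spherically symmetric kernels in (b) are the Laplace kernels and $Z=0$.

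**Theorem 4 (Laplace landscape).** Let $Z=\sigma\sqrt\tau\,\xi$ and let $g$ be a locally Lipschitz potential. Then $F\in C^2$ and
$$F=g+\log\Big(1+\tfrac{\sigma^2}{2}\big(\operatorname{tr}\nabla^2F-\|\nabla F\|^2\big)\Big).\tag{2}$$
Suppose that $\|\nabla F(y)\|^2\le\frac1{2\sigma^2}$ and $\nabla^2F(y)\succeq-\frac1{2\sigma^2d}I$, as holds at every local minimizer. Then for every $x\in\mathbb R^d$ and $0<r\le\sigma$, with $\delta=\|x-y\|/\sigma$,
$$g(y)\le\mathbb E\,g(x+r\xi)+2\delta+d\log\frac{5\sigma\sqrt{1+\delta}}{r}+\log2.\tag{3}$$

At a critical point, (2) splits the smoothed objective exactly into the center's own loss and a penalty on the sharpness of $F$.

**Remark 3 (Wide and deep).** Let $f$ be $G$-Lipschitz and bounded below, and let $g=\beta f_\rho$ with $\beta\ge1$. Taking $r=\sigma/\beta$ in (3), every local minimizer $y$ satisfies, for all $x$,
$$f_\rho(y)\le f_\rho(x)+\frac{G\sigma\sqrt d+2\delta+d\log(5\beta\sqrt{1+\delta})+1}{\beta}.$$
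At low temperature, all local minimizers in a bounded region are therefore nearly global minimizers of the SAM objective. This holds for any fixed $\sigma$ and $\rho$.

The composition also escapes Theorem 1. With $g=f_\rho$, every local minimizer has $f(y)\le f_\rho(y)\le F(y)$. Yet the minimum of $L\|x\|^2/2$ is raised by at least $L\rho^2/2$. So combining SAM with smoothing achieves something that no kernel of comparable variance achieves alone.

The logarithmic price that a ghost-free kernel can charge is still enough to break ties between equally deep minima.

**Theorem 5 (Selection among global minimizers).** Let $\ell\in C^2$ satisfy $\liminf_{\|x\|\to\infty}\ell(x)>\inf\ell$. Suppose that $H=\nabla^2\ell$ has rank at least $3$ on $M=\arg\min\ell$. Use the Laplace kernel with any fixed $\sigma$, and let $g=\beta\ell$.

For large $\beta$, global minimizers of $F$ exist and stay bounded. Each of their limit points $y$ as $\beta\to\infty$ lies in $M$ and maximizes
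$$W(x)=\int_0^\infty\det\big(I+sH(x)\big)^{-1/2}ds$$
over $M$. Consequently
$$\operatorname{tr}H(y)-2\lambda_{\max}(H(y))\le\min_{x\in M}\operatorname{tr}H(x).$$

## 4 Algorithm

### 4.1 Sampling the Pulling Strength

The Laplace kernel is a mixture of Gaussians with variance $t=\sigma^2\tau$. It can be implemented by giving each worker one extra scalar. Assume that $e^{-g}$ is integrable, and consider the joint density
$$\Pi_n(y,x_{1:n},t_{1:n})\propto\prod_{i=1}^n t_i^{-d/2}\exp\Big(-g(x_i)-\frac{\|x_i-y\|^2}{2t_i}-\frac{t_i}{\sigma^2}\Big).$$

> **Algorithm 1: Laplace-coupled LSAM.** Repeat these moves in any order chosen independently of the state, always using the current center.
>
> 1. *Worker $i$, parameters.* Apply a Markov step that preserves the density proportional to $\exp(-g(x)-\lambda_i\|x-y\|^2/2)$, where $\lambda_i=1/t_i$.
> 2. *Worker $i$, pulling strength.* Draw $t_i$ from the density proportional to $t^{-d/2}\exp(-\|x_i-y\|^2/(2t)-t/\sigma^2)$.
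> 3. *Server.* Draw $y\sim N\big(\sum_i\lambda_ix_i/\sum_i\lambda_i,\ I/\sum_i\lambda_i\big)$.

Each move preserves a conditional law of $\Pi_n$, and hence $\Pi_n$ itself. Move 1 is the usual Gaussian worker step. A server that descends $F$ can use $\nabla F(y)=\mathbb E[\lambda_i(y-x_i)\,|\,y]$. Differentiation under the integral is valid because $e^{-g}$ is bounded and $\mathbb E\tau^{-1/2}<\infty$.

### 4.2 Distributed Training

For any kernel, the *$n$-worker equilibrium* draws $y$ with density proportional to $u^n$, and then draws $x_1,\dots,x_n$ independently from $q(\cdot\,|\,y)$. For the Laplace kernel this is a marginal of $\Pi_n$. For the Gaussian kernel it is the replicated ensemble of Baldassi et al. (2016).

**Theorem 6 (Center versus workers).**

(a) Use the Laplace kernel. Let $g$ be $G$-Lipschitz with $e^{-g}$ integrable. For every $d\ge1$ and $n\ge2$,
$$\mathbb E\big[g(y)-g(x_1)\big]\le\frac{\sigma G}{\sqrt{n-1}}+2\log(1+\sigma^2G^2d)+2 .$$
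In particular, if $g=\beta\ell$ and $\ell$ is 1-Lipschitz, then
$$\limsup_{\beta\to\infty}\mathbb E[\ell(y)-\ell(x_1)]\le\sigma/\sqrt{n-1}.$$

(b) Use the Gaussian kernel. For every $d,n\ge1$ there is a 1-Lipschitz $\ell$ such that, with $g=\beta\ell$,
$$\liminf_{\beta\to\infty}\mathbb E[\ell(y)-\ell(x_1)]\ge\sigma\sqrt d/5 .$$

(c) The rate in (a) is optimal. For the Laplace kernel, $d=1$ and each $n$, some 1-Lipschitz $\ell$ makes this limit inferior at least $\sigma/(20\sqrt n)$.

Part (a) applies to $g=\beta f_\rho$, because $f_\rho\ge f$ and $f_\rho$ inherits the Lipschitz constant of $f$.

## 5 A Neural Network Example

Ghosts also occur in ordinary networks. Fix nonzero inputs $a_1,\dots,a_N\in\mathbb R^p$ with $a_i\ne\pm a_j$ for $i\ne j$, and fix labels $b\in\mathbb R^N$. For $x=(c_j,\theta_j)_{j\le m}$, let
$$\ell(x)=\frac12\sum_{i=1}^N\Big(\sum_{j=1}^mc_j\tanh\langle\theta_j,a_i\rangle-b_i\Big)^2,\qquad g(x)=m^2\ell(x)+\tfrac12\|x\|^2 .$$
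This is a two-layer network with weight decay, at inverse temperature $m^2$ and without a SAM step.

**Proposition 7 (Collapse of the Gaussian center).** Fix $\sigma>0$ and let the width $m\to\infty$.

(a) With the Gaussian kernel, every global minimizer of $F$ has $\|y\|\to0$. Hence $\ell(y)\to\|b\|^2/2$, the loss of the zero network.

(b) With the Laplace kernel, every local minimizer of $F$ has $\ell(y)=O(\log m/m)$.

## 6 Conclusion

A stationary kernel of finite variance cannot by itself penalize sharpness strongly and also guarantee a good center. Theorem 1 gives the exact exchange rate. The two goals can be met together by taking width from the exact SAM step and depth from Laplace smoothing. This costs one scalar per worker. On Lipschitz losses, it gives an equilibrium guarantee for the center that improves with the number of workers. How quickly practical samplers reach this equilibrium remains open.

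## Appendix A: Additional Theorems

Let $Q(a)=\sup_z\mathbb P(\|Z-z\|\le a)$ be the concentration function of the kernel.

**Lemma 8 (Planting a ghost).** Let $V<\infty$, and put
$$R^2=256(V+1/L),\qquad L'=L-R^{-2},\qquad\eta=\frac1{4LR^2}=\frac1{1024(1+LV)} .$$
If $Q(a)<\eta$, there is $g\in\mathcal F_L$, with $e^{-g}$ integrable, such that $F$ attains its minimum and every global minimizer satisfies $g(y)-F(y)>L'a^2/4-1$.

**Remark 4.** If $K$ has a bounded density and finite variance, the lemma applies for $L\ge1$ with $a=cL^{-1/d}$. For $d\ge3$ this gives $D_K(L)\to\infty$ as $L\to\infty$. The condition $k\ge0$ of Teng and Zhang forces a bounded density. The Laplace density is unbounded for $d\ge2$.

**Lemma 9 (Reach of the Laplace kernel).** Use the Laplace kernel and any potential. For all $x,y$ and $0<r\le\sigma$, with $\delta=\|x-y\|/\sigma$,
$$F(y)\le\mathbb E\,g(x+r\xi)+2\delta+d\log\frac{5\sigma\sqrt{1+\delta}}r .$$

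## Appendix B: Proofs

We write $w=e^{-g}$ and use the radial bump
$$B_a(x)=\begin{cases}a^2/4-\|x\|^2/2,&\|x\|\le a/2,\\ (a-\|x\|)^2/2,&a/2\le\|x\|\le a,\\0,&\|x\|\ge a.\end{cases}$$
It is $C^1$, and on each piece its Hessian has eigenvalues in $[-1,1]$. So its gradient is 1-Lipschitz. Also $B_a(x)\ge\max\{0,\ a^2/4-\|x\|^2/2\}$.

### B.1 Proofs for Appendix A

**Proof of Lemma 8.**

*Step 1: A background with a stable mode.* Let $\bar Z=Z-\mathbb EZ$, $w_0(x)=e^{-\|x\|^2/(2R^2)}$ and $u_0(y)=\mathbb E\,w_0(y+\bar Z)$. We have $\nabla^2w_0\preceq R^{-2}I$ everywhere. On $\|x\|\le R/2$ we have $\nabla^2w_0\preceq-\frac34e^{-1/8}R^{-2}I$. Chebyshev's inequality gives $\mathbb P(\|\bar Z\|>R/4)\le1/16$. Therefore
$$\nabla^2u_0(y)\preceq-\frac{I}{2R^2}\qquad\text{for }\|y\|\le R/4 .$$
Next, $u_0(0)\ge1-V/(2R^2)\ge1-1/512$. Since $\mathbb P(\|\bar Z\|>R/8)\le1/4$, every $y$ with $\|y\|\ge R/4$ has
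$$u_0(y)\le1-\tfrac34(1-e^{-1/128})\le1-1/200 .$$
Hence $u_0$ has its maximum at an interior point $y_0$ of the ball $\|y\|\le R/4$. Inside this ball, $u_0(y)\le u_0(y_0)-\|y-y_0\|^2/(4R^2)$. Since also $\eta<1/200-1/512$,
$$u_0(y)\le u_0(y_0)-\eta\qquad\text{whenever }\|y-y_0\|\ge L^{-1/2}.\tag{4}$$

*Step 2: A bump that the kernel barely sees.* Let
$$g(x)=\frac{\|x-\mathbb EZ\|^2}{2R^2}+L'B_a(x-y_0).$$
Then $g\in\mathcal F_L$ and $e^{-g}$ is integrable. The bump changes $w$ only on a ball of radius $a$, so $0\le u_0-u\le Q(a)<\eta$ everywhere.

By (4), $u$ attains its maximum, and every maximizer $y$ has $\|y-y_0\|<L^{-1/2}$. Thus $g(y)\ge L'a^2/4-1/2$. On the other hand, $F(y)\le F(y_0)\le-\log(1-3/1024)<1/2$. ∎

**Proof of Lemma 9.** Let $\varphi_t$ be the density of $N(0,tI)$. For $s\ge t$,
$$\varphi_s\ge(t/s)^{d/2}\varphi_t\ge e^{-d(s-t)/(2t)}\varphi_t .$$
The Laplace density is $\int_0^\infty\sigma^{-2}e^{-s/\sigma^2}\varphi_s\,ds$, so it is at least $e^{-t/\sigma^2}\big(1+\frac{d\sigma^2}{2t}\big)^{-1}\varphi_t$.

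Apply (1) to the kernel $N(0,tI)$ with $p=N(x,r^2I)$. For $t\ge r^2$ this gives
$$F(y)\le\mathbb E\,g(x+r\xi)+\frac{\|x-y\|^2}{2t}+\frac d2\log\frac t{r^2}+\frac t{\sigma^2}+\log\Big(1+\frac{d\sigma^2}{2t}\Big).$$
Take $t=\sigma^2(1+\delta)$, and use $1+\log(1+d/2)\le d\log5$. ∎

### B.2 Proofs for Section 3.2

**Proof of Theorem 1.** Write $P=P_K(L)$ and $D=D_K(L)$.

*Step 1: The inequality.* By Jensen's inequality and smoothness, $F(x-\mathbb EZ)\le g(x)+LV/2$. So $P\le LV/2$, and we may assume $D\le LV/4$.

In the notation of Lemma 8, put $a^2=4(D+1)/L'$. If $Q(a)<\eta$, the lemma would produce a ghost with excess greater than $D$. Hence $Q(a)\ge\eta$.

Take any $g\in\mathcal F_L$ and a point $x$ with $g(x)\le\inf g+\varepsilon$. Smoothness gives $\|\nabla g(x)\|\le\sqrt{2L\varepsilon}$. On the ball of radius $a$ about $x$ we therefore have
$$g\le\inf g+\varepsilon+a\sqrt{2L\varepsilon}+La^2/2 .$$
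For $y=x-z$, the point $y+Z$ lies in this ball with probability $\mathbb P(\|Z-z\|\le a)$. Optimizing over $z$ and letting $\varepsilon\to0$ gives $P\le La^2/2-\log\eta$. Finally,
$$\frac{La^2}2=2(D+1)\Big(1+\frac1{256(1+LV)-1}\Big)\le2D+2+\frac2{255},$$
and $2+2/255+\log1024<9$.

*Step 2: Optimality.* We use Theorems 2(a) and 3, whose proofs do not depend on this one. Let $\kappa=L\sigma^2$ and $g=L\|x\|^2/2$. For both kernels below, $LV=\kappa d$ and $F$ is minimized at $0$.

For the Gaussian kernel, $P\ge\frac d2\log(1+\kappa)$ and $D\le\kappa d/4$. Letting $d\to\infty$ and then $\kappa\to0$ shows that the factor $2$ is needed.

For the Laplace kernel, $D=0$. For $d\ge3$,
$$u(0)=\int_0^\infty e^{-t}(1+\kappa t)^{-d/2}dt\le\min\Big\{1,\frac6{\kappa d}\Big\}\le\frac7{1+\kappa d}.$$
Hence $P\ge\log(1+LV)-\log7$. ∎

**Proof of Theorem 2.** Differentiating under the integral gives
$$\nabla F(y)=\frac{y-\mathbb E_qx}{\sigma^2},\qquad\nabla^2F(y)=\frac I{\sigma^2}-\frac{\operatorname{Cov}_q(x)}{\sigma^4}.$$
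At a local minimizer it follows that
$$\mathbb E_qx=y,\qquad\mathbb E_q\|x-y\|^2\le\sigma^2d.\tag{5}$$

*(a)* Bound $g(\frac{x+y}2)$ from below by expanding at $y$, and from above by expanding at $x$. Comparing the two bounds gives
$$g(y)\le g(x)-\tfrac12\langle\nabla g(x)+\nabla g(y),\,x-y\rangle+\tfrac L4\|x-y\|^2 .$$
Integration by parts and (5) give
$$\mathbb E_q\langle\nabla g(x),x-y\rangle=d-\mathbb E_q\|x-y\|^2/\sigma^2\ge0 .$$
Now average the first inequality over $q$, and use (5) and $\mathbb E_qg\le F(y)$.

*(b)* By (5) and Markov's inequality, $q(\|x-y\|\le\rho)\ge1-\sigma^2d/\rho^2$. On this event $f_\rho(x)\ge f(y)$. Hence $(1-\sigma^2d/\rho^2)\,u(y)\le e^{-f(y)}$.

*(c)* Fix $0<\varepsilon<1-\vartheta$. Put $R^2=\sigma^2d$, $a=(1-\vartheta-\varepsilon)\sigma\sqrt d$ and
$$f(x)=\frac{\|x\|^2}{2R^2}+(L-R^{-2})B_a(x).$$
For large $d$, $f\in\mathcal F_L$. We have $f_\rho(x)\ge(\|x\|+\rho)^2/(2R^2)$, with equality when $\|x\|\ge a+\rho$.

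Let $u_0(y)=\mathbb E\exp\big(-(\|y+Z\|+\rho)^2/(2R^2)\big)$. The Gaussian mass of a ball is largest when the ball is centered, so
$$0\le u_0-u\le\mathbb P\big(\|\xi\|\le(1-\varepsilon)\sqrt d\big)\le e^{-c_\varepsilon d}.$$
Jensen's inequality gives $u_0(0)\ge e^{-2}$.

The function $(\|x\|+\rho)^2-\|x\|^2$ is convex and even. After completing the square, $u_0(y)e^{\|y\|^2/(2R^2+2\sigma^2)}$ is thus a rescaled Gaussian convolution of an even log-concave function. It is even and log-concave, so it is largest at $0$. Consequently $u_0(y)\le u_0(0)-c/d$ for $\|y\|\ge1$, with $c=c(\sigma)>0$.

For large $d$, every maximizer of $u$ therefore has $\|y\|<1$ and $F(y)\le3$. It also has $f(y)\ge(L-R^{-2})(a^2/4-1/2)$. Let $\varepsilon\to0$ slowly with $d$. ∎

### B.3 Proofs for Section 3.3

We use the Schoenberg and Lévy–Khintchine theorems (Berg and Forst, 1975; Sato, 1999) in the following form. Let $\Psi:\mathbb R^d\to\mathbb C$ be continuous, with $\Psi(0)=0$ and $\Psi(-\omega)=\overline{\Psi(\omega)}$. Suppose that $\sum_{j,k}c_j\bar c_k\Psi(\omega_j-\omega_k)\le0$ whenever $\sum_jc_j=0$. Then some Lévy process satisfies $\mathbb Ee^{i\langle\omega,X_t\rangle}=e^{-t\Psi(\omega)}$, and
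$$\operatorname{Re}\Psi(\omega)=\tfrac12\omega^\top A\omega+\int(1-\cos\langle\omega,z\rangle)\,\nu(dz).\tag{6}$$
Here $A\succeq0$ and $\nu$ is the Lévy measure on $\mathbb R^d\setminus\{0\}$. If $\nu=0$, then $X$ is a Brownian motion with covariance $A$ and constant drift.

**Proof of Theorem 3.**

*Step 1: Sufficiency.* Let $Z=X_\tau$ and let $g$ be any potential. Put $S=1\wedge\inf\{t:\|X_t\|>r\}$, which is almost surely positive. By the strong Markov property,
$$u(y)=\mathbb E\int_0^Se^{-t}w(y+X_t)\,dt+\mathbb E\big[e^{-S}u(y+X_S)\big].$$
If $y$ maximizes $u$ globally, then $u(y+X_S)\le u(y)$. The same holds for small $r$ if $y$ is a local maximizer and $X$ has continuous paths. In either case
$$u(y)\,\mathbb E(1-e^{-S})\le\sup_{\|x-y\|\le r}w(x)\cdot\mathbb E(1-e^{-S}).$$
Divide by $\mathbb E(1-e^{-S})$ and let $r\to0$. This gives $u(y)\le w(y)$, that is, $g(y)\le F(y)$.

*Step 2: Necessity in (a).* Let $\phi$ be a real trigonometric polynomial with arbitrary frequencies, and put $U(y)=\mathbb E\,\phi(y+Z)$. For small $\varepsilon>0$, the potential $g=-\log(1+\varepsilon\phi)$ lies in $\mathcal F_L$ and has $u=1+\varepsilon U$. The hypothesis therefore gives
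$$U\text{ has a global maximum at }0\ \Longrightarrow\ \phi(0)\ge U(0).$$

Let $\hat K(\omega)=\mathbb Ee^{i\langle\omega,Z\rangle}$. If $\hat K(\omega)=0$, then $\phi=-\cos\langle\omega,\cdot\rangle$ has $U=0$ and violates this implication. So $\Psi=1/\hat K-1$ is well defined and continuous.

Every real trigonometric polynomial $U=\sum_\omega c_\omega e^{i\langle\omega,\cdot\rangle}$ arises from $\phi=\sum_\omega c_\omega(1+\Psi(\omega))e^{i\langle\omega,\cdot\rangle}$. Hence
$$U\text{ has a global maximum at }0\ \Longrightarrow\ \Lambda(U):=\sum_\omega c_\omega\Psi(\omega)\ge0.\tag{7}$$
Apply this to $U=-|\sum_jc_je^{i\langle\omega_j,\cdot\rangle}|^2$ with $\sum_jc_j=0$. It shows that $\Psi$ satisfies the conditions stated above, so $\Psi$ is a Lévy exponent. Then $\hat K=1/(1+\Psi)=\mathbb Ee^{-\tau\Psi}$ is the characteristic function of $X_\tau$.

*Step 3: Necessity in (b).* Now (7) also holds for local maxima. Let $\chi=1-\cos\langle\omega,\cdot\rangle$. By (6),
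$$\Lambda(\chi^2)=-2\operatorname{Re}\Psi(\omega)+\tfrac12\operatorname{Re}\Psi(2\omega)=-\int\chi^2\,d\nu .$$
For every $C>0$, the function $C\chi^2-\chi$ has a local maximum at $0$. So $C\int\chi^2d\nu\le\operatorname{Re}\Psi(\omega)$ for all $C$, and $\int\chi^2d\nu=0$. Letting $\omega$ range over $\mathbb Q^d$ gives $\nu=0$.

Thus $1/\hat K(\omega)=1+\frac12\omega^\top A\omega-i\langle\mu,\omega\rangle$, as claimed. Spherical symmetry forces $\mu=0$ and $A=\sigma^2I$. ∎

**Proof of Theorem 4.** Since $(1+\sigma^2\|\omega\|^2/2)\hat K(\omega)=1$, we have, in the sense of distributions,
$$u-\tfrac{\sigma^2}2\Delta u=w.\tag{8}$$
A continuous function with locally bounded Laplacian is $C^1$, and one with locally Hölder Laplacian is $C^2$ (Gilbarg and Trudinger, 2001, Chapter 4). Applying these facts in turn gives $u\in C^2$. Dividing (8) by $u$ and using $\Delta u/u=\|\nabla F\|^2-\Delta F$ gives (2).

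The assumptions on $y$ imply $\Delta F(y)-\|\nabla F(y)\|^2\ge-\sigma^{-2}$. By (2), $g(y)\le F(y)+\log2$. Lemma 9 now gives (3). ∎

**Proof of Theorem 5.** Normalize $\min\ell=0$, and note that $M$ is compact. With $I_\beta(y,s)=\mathbb E\exp\big(-\beta\ell(y+\sqrt{s/\beta}\,\xi)\big)$,
$$\beta\sigma^2u(y)=\int_0^\infty e^{-s/(\beta\sigma^2)}I_\beta(y,s)\,ds.\tag{9}$$

*Step 1: Domination.* Cover $M$ by finitely many open balls, on each of which $\ell$ is $c$-strongly convex along some fixed three-dimensional subspace. After decreasing $c$, we also have $\ell\ge c$ outside their union.

Consider a slice of one ball parallel to its subspace. There $\ell(z)\ge\frac c2\|z-z_0\|^2$, where $z_0$ minimizes $\ell$ on the closed slice. So $e^{-\beta\ell}$ has integral at most $C\beta^{-3/2}$ over the slice. The three-dimensional Gaussian density of variance $s/\beta$ is at most $(\beta/s)^{3/2}$. Hence, uniformly in $y$,
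$$I_\beta(y,s)\le\min\{1,Cs^{-3/2}\}+e^{-c\beta}.$$
The last term contributes $o(1)$ to (9), so we may pass to limits under that integral.

*Step 2: Location of the modes.* For $x\in M$, Taylor's theorem gives $I_\beta(x,s)\to\det(I+sH(x))^{-1/2}$. Thus $\beta\sigma^2u(x)\to W(x)\in(0,\infty)$. Since $\limsup_{\|y\|\to\infty}u(y)\le e^{-c\beta}$, maximizers $y_\beta$ of $u$ exist for large $\beta$.

By Theorem 3, $e^{-\beta\ell(y_\beta)}\ge u(y_\beta)\ge c'/\beta$. So $\ell(y_\beta)\to0$. The $y_\beta$ are therefore bounded, and their limit points lie in $M$.

*Step 3: Selection.* Let $y_\beta\to y$ along a sequence. Since $\ell\ge0$ is $C^2$, on bounded sets $\|\nabla\ell\|^2\le C\ell$ and $\sqrt\ell$ is Lipschitz. If $\beta\ell(y_\beta)\to\infty$ along a subsequence, it would follow that $I_\beta(y_\beta,s)\to0$ for every $s$. Then $\beta u(y_\beta)\to0$, a contradiction.

Thus $\beta\ell(y_\beta)$ and $\sqrt\beta\,\nabla\ell(y_\beta)$ are bounded. Along a further subsequence, $\beta\ell(y_\beta+z/\sqrt\beta)$ converges pointwise to a nonnegative quadratic in $z$ with Hessian $H(y)$. Such a quadratic is at least $\frac12(z-z_0)^\top H(y)(z-z_0)$ for some $z_0$. A Gaussian integral then gives $\lim I_\beta(y_\beta,s)\le\det(I+sH(y))^{-1/2}$. For every $x\in M$ we conclude that
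$$W(x)\le\lim\beta\sigma^2u(y_\beta)\le W(y).$$

*Step 4: The trace.* Write $T=\operatorname{tr}H$ and $\lambda=\lambda_{\max}(H)$. Concavity of the logarithm gives $(1+s\lambda)^{T/\lambda}\le\det(I+sH)\le e^{sT}$. So $W\ge2/T$, and $W\le2/(T-2\lambda)$ when $T>2\lambda$. Apply the first bound at $x$ and the second at $y$. If $T\le2\lambda$ at $y$, the claim is immediate. ∎

### B.4 Proofs for Sections 4 and 5

**Proof of Theorem 6(a).** A Lipschitz $g$ with $e^{-g}$ integrable is bounded below. Hence $u$ is bounded and integrable. Also $\|\nabla F\|\le G$. Put $h=g-F$, so that (8) reads $\frac{\sigma^2}2\Delta u=(1-e^{-h})u$.

*Step 1: The center against the smoothed loss.* Fix $C>0$ and let $\psi=\min\{\max\{h,0\},C\}$. The vector field $\psi^2u^{n-1}\nabla u$ is locally Lipschitz. Both it and its divergence are integrable, so the divergence integrates to zero. Taking expectations under the density proportional to $u^n$, we obtain
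$$\mathbb E\big[\psi^2(1-e^{-h})\big]=\frac{\sigma^2}2\,\mathbb E\big[2\psi\langle\nabla\psi,\nabla F\rangle-(n-1)\psi^2\|\nabla F\|^2\big].$$
Almost everywhere, $\nabla\psi$ is either $0$ or $\nabla g-\nabla F$. So $\langle\nabla\psi,\nabla F\rangle\le G\|\nabla F\|$. With $s=\psi\|\nabla F\|$, the integrand on the right is at most
$$2Gs-(n-1)s^2\le\frac{G^2}{n-1}.$$
Let $C\to\infty$, and use $1-e^{-h}\ge1/2$ for $h\ge\log2$. This gives
$$\mathbb E\big[h^2\,\mathbf 1\{h\ge\log2\}\big]\le\frac{\sigma^2G^2}{n-1},\qquad\text{so}\qquad\mathbb E\,h(y)\le\log2+\frac{\sigma G}{\sqrt{n-1}}.\tag{10}$$

*Step 2: The smoothed loss against a worker.* By Hölder's inequality, and because convolution with $K$ contracts $L^{n/2}$,
$$\mathbb E\,e^{F(y)-g(x_1)}=\frac{\int u^{n-2}\,(K*w^2)}{\int u^n}\le\frac{\|w\|_n^2}{\|u\|_n^2}.$$
The Lipschitz bound gives $u\ge w\,\mathbb Ee^{-G\|Z\|}$. By Jensen's inequality in $\xi$ and the bound $\sqrt s\le(1+s)/2$,
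$$\mathbb Ee^{-G\|Z\|}\ge\mathbb Ee^{-\sigma G\sqrt{\tau d}}\ge\frac{e^{-1/2}}{1+\sigma^2G^2d/2}.$$
Jensen's inequality now yields $\mathbb E[F(y)-g(x_1)]\le1+2\log(1+\sigma^2G^2d)$. Add this to (10). ∎

**Proof of Theorem 6(b) and (c).** We use $\ell(x)=\big|\|x\|-a\big|$. Let $\pi_\beta$ be the probability measure proportional to $e^{-\beta\ell}$. As $\beta\to\infty$, it converges weakly to the uniform law $\pi_\infty$ on the sphere of radius $a$, and $\int\ell\,d\pi_\beta\to0$.

In both parts the kernel has a bounded continuous density. So $K*\pi_\beta\to K*\pi_\infty$ boundedly, pointwise and, by Scheffé's lemma, in $L^1$. Consequently the law of $y$ converges to the density proportional to $(K*\pi_\infty)^n$. Moreover,
$$\mathbb E\,\ell(x_1)\le\frac{\|K\|_\infty^{n-1}\int\ell\,d\pi_\beta}{\int(K*\pi_\beta)^n}\to0 .$$
By Fatou's lemma, it suffices to bound $\mathbb E\,\ell(y)$ from below under the limit law.

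*Gaussian kernel, $n\le15$.* Take $a=0$. Then $y\sim N(0,\sigma^2I/n)$, and $\mathbb E\|y\|\ge\sigma\sqrt{2d/(\pi n)}\ge\sigma\sqrt d/5$.

*Gaussian kernel, $n\ge16$.* Take $a=\sigma\sqrt d/2$. Let $S$ be one coordinate of a sample from $\pi_\infty$, and put $J(s)=\mathbb Ee^{sS}$. The moments of the sphere satisfy
$$\mathbb ES^{2k+2}=\frac{a^2(2k+1)}{d+2k}\,\mathbb ES^{2k}.$$
Comparing power series gives $J'(s)\le sa^2J(s)/d$ for $s\ge0$.

Up to a constant, the limit landscape is $F(y)=\|y\|^2/(2\sigma^2)-\log J(\|y\|/\sigma^2)$. Hence $\langle\nabla F(y),y\rangle\ge3\|y\|^2/(4\sigma^2)$. Integration by parts under $e^{-nF}$ gives $\mathbb E\langle\nabla F(y),y\rangle=d/n$. Therefore
$$\mathbb E\,\ell(y)\ge a-\mathbb E\|y\|\ge\sigma\sqrt d\Big(\frac12-\sqrt{\frac4{3n}}\Big)\ge\frac{\sigma\sqrt d}5 .$$

*Laplace kernel, $d=1$.* The kernel density is proportional to $e^{-\sqrt2|z|/\sigma}$. Take $a=\sigma/\sqrt n$, and scale $(K*\pi_\infty)^n$ to equal $1$ at $\pm a$. On $[-a,a]$ it is proportional to $\cosh^n(\sqrt2y/\sigma)$, so it lies in $[e^{-1},1]$. Its integral outside $[-a,a]$ is $\sqrt2\sigma/n\le\sqrt2a$. Thus
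$$\mathbb P(|y|\le a/2)\ge\frac1{e(2+\sqrt2)}>\frac1{10},$$
and $\mathbb E\,\ell(y)\ge a/20$. ∎

**Proof of Proposition 7.** The functions $\theta\mapsto\tanh\langle\theta,a_i\rangle$ are linearly independent. To see this, restrict them to a line on which the $|\langle\theta,a_i\rangle|$ are distinct and nonzero. Their derivatives along that line decay at distinct exponential rates.

*(a)* Put $\beta=m^2$, $\alpha=1/(1+\sigma^2)$ and $s^2=\alpha\sigma^2$. Completing the square gives
$$u(y)=C\,e^{-\alpha\|y\|^2/2}\ \mathbb E_{x\sim N(\alpha y,\,s^2I)}\,e^{-\beta\ell(x)} .$$
Let $A_{ij}=\tanh\langle\theta_j,a_i\rangle$, $\Sigma=\beta^{-1}I+s^2AA^\top$ and $X=\det(\Sigma/m)^{-1/2}$. Write $y=(y_c,y_\theta)$ and integrate over the output weights. With $v=\alpha Ay_c-b$,
$$u(y)=C'e^{-\alpha\|y\|^2/2}\ \mathbb E_{\theta\sim N(\alpha y_\theta,\,s^2I)}\big[Xe^{-v^\top\Sigma^{-1}v/2}\big],$$
where $C'$ does not depend on $y$.

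Drop the last exponential, change measure to $\theta\sim N(0,s^2I)$, and apply Hölder's inequality with exponent $k=1+2/\sigma^2$:
$$u(y)\le C'\|X\|_k\exp\Big(-\frac{\alpha\|y\|^2}2+\frac{\alpha^2\|y\|^2}{2s^2(k-1)}\Big)=C'\|X\|_k\,e^{-\alpha\|y\|^2/4}.$$
Under the centered law, $AA^\top/m$ is an average of bounded independent matrices. Their common mean $\Gamma$ is positive definite by linear independence. By Hoeffding's inequality, deviations of any fixed size have probability $e^{-\Omega(m)}$, while $X\le m^{3N/2}$ always.

Hence $\|X\|_k\to X_\infty:=\det(s^2\Gamma)^{-1/2}$. Also $b^\top\Sigma^{-1}b\to0$ in probability, so $u(0)\ge C'(X_\infty-o(1))$. Any $y$ with $u(y)\ge u(0)$ therefore has $\|y\|=o(1)$. Its output at $a_i$ has magnitude at most $\|a_i\|\|y\|^2/2$, which tends to $0$.

*(b)* By linear independence, some fixed network with $N$ neurons interpolates the data. Pad it with zero neurons to obtain $x$. Adding $\zeta$ to $x$ changes each output by at most $C(\|\zeta\|+\|\zeta\|^2)$, with $C$ independent of $m$. Since $d=m(p+1)$, the choice $r=m^{-2}$ gives $\mathbb E\,g(x+r\xi)=O(1)$.

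Now use (3) and the bound $m\log(1+\delta)\le m\log(1+m)+\delta$. Every local minimizer satisfies
$$m^2\ell(y)+\tfrac12\|y\|^2\le Cm\log m+C\|y\| .$$
Therefore $\ell(y)=O(\log m/m)$. ∎
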